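# Exact Query Counts for Learning Partitions with a Faulty Same-Cluster Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of adaptive same-cluster queries needed to recover a partition of $n$ elements into $k$ clusters when up to $\ell\ge2$ answers are wrong. When $k$ is unknown to the learner, we determine this number exactly for all $n$ above a fixed polynomial in $k$ and $\ell$. It is
$$n(k-1)-\binom k2+\left\lceil\frac{(\ell+1)n-\min\{\ell+1,\,2k-2\}}2\right\rceil+\ell .$$
When $k$ is known, we raise the lower bound of DePavia, Medrano Martín del Campo and Tani. In the same range, we match the new bound up to an additive $3k/2$, a gap that does not depend on $n$ or $\ell$. For two clusters we find the exact value.

## 1 Introduction

In many clustering tasks the only available experiment tests whether two objects belong together. Experiments are costly and sometimes fail, so one wants to know how many are needed to be certain of the whole clustering.

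DePavia, Medrano Martín del Campo and Tani [DMT23] formalized this as the *$\ell$-bounded error partition learning* ($\ell$-BEPL) problem. A partition $\mathcal C$ of an $n$-element set into $k$ clusters is hidden. The learner adaptively queries pairs $uv$. The correct answer is $+1$ if $u$ and $v$ share a cluster and $-1$ otherwise. An adversary may falsify up to $\ell$ answers, and a pair may be queried more than once. The learner must output $\mathcal C$.

The main theorem of [DMT23] says that for $\ell\geq 1$ and $2\le k<n$ every algorithm needs at least
$$L(n,\ell,k)=n(k-1)-\binom k2+\frac{(\ell-1)n}{2}+\frac k2+\ell \tag{1}$$
queries, whether or not it knows $k$. That paper leaves the exact query complexity open.

In this paper we find it for large $n$ when $k$ is unknown, and we find it up to an additive $3k/2$ when $k$ is known. At this precision the learner cannot restart after an error, work in independent blocks, or spend $\log n$ additional queries locating a lie. Our algorithms pay for all error recovery with queries that the discovery of an error has made unnecessary.

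### 1.1 Background and Related Results

**Error-free partition learning.** The insertion algorithm of Reyzin and Srivastava [RS07] makes $n(k-1)-\binom k2$ queries when $k$ is known and $nk-\binom{k+1}2$ otherwise. Liu and Mukherjee [LM22] proved these counts optimal, using a responder that answers $-1$ whenever it can. The round complexity of the problem is studied in [BMS25, CDS26].

**Bounded adversarial error.** The upper bounds in [DMT23] are about $\ell+1$ times the error-free counts. The same authors later gave algorithms and lower bounds that match up to constant factors, and showed that false positives and false negatives have different costs [DMT24]. These two papers are the closest to ours. Our lower bounds use the responder of [LM22] and the classical color-swapping argument for uniquely colorable graphs (see [Xu90]). They also use the degree count and the final $\ell$ lies of [DMT23]. The new step is to confine the responder to partitions with a constraint on the smallest cluster.

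**Rényi-Ulam games.** Pelc [Pel02] surveys search with lies. To find a minimum and a maximum against lies, Hoffmann, Matoušek, Okamoto and Zumstein [HMOZ10] sort small groups and then complete the comparison graph to a nearly regular multigraph that verifies the outcome. We follow the same plan of guessing and then completing. Our multigraphs are variants of those of Harary [Har62], and one of our algorithms uses a variant of the move-to-front rule [ST85].

### 1.2 Our Results

Let $\mathcal V(n,\ell,k)$ be the worst-case query complexity when $k$ is known. Let $\mathcal U(n,\ell,k)$ be the least worst-case number of queries on $k$-partitions, among algorithms that are correct on all partitions. Write
$$R(n,k)=n(k-1)-\binom k2 .$$
Throughout, $c$ is a sufficiently large absolute constant.

**Theorem 1 ($k$ unknown).** *If $\ell\ge2$, $k\ge1$ and $n\ge c(k\ell)^4$, then*
$$\mathcal U(n,\ell,k)=R(n,k)+\left\lceil\frac{(\ell+1)n-\min\{\ell+1,\,2k-2\}}2\right\rceil+\ell . \tag{2}$$
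*One algorithm, which is not given $k$, attains this value for all such $k$ simultaneously. The lower bound holds whenever $\ell\ge1$ and $n\ge2k$.*

The value (2) exceeds (1) by $n-O(k)$.

**Theorem 2 ($k$ known).** *Let $B=R(n,k-1)+(\ell+1)n/2+\ell$, so that $B=L(n,\ell,k)+k/2-1$. If $\ell\ge2$, $k\ge2$ and $n\ge c(k\ell)^4$, then*
$$B\le\mathcal V(n,\ell,k)\le B+\frac{3k}2 .$$
*The lower bound holds whenever $\ell\ge1$ and $n\ge(\ell+4)k$.*

In particular, $\mathcal V=L+\Theta(k)$ for $k\geq3$ in this range, with absolute constants.

**Theorem 3 (two clusters).** *If $\ell\ge2$ and $n\ge c(2\ell)^4$, then $\mathcal V(n,\ell,2)=\lfloor(\ell+1)(n+2)/2\rfloor$.*

All our algorithms are deterministic and run in polynomial time. Section 3 proves the lower bounds of Theorems 1 and 2. Section 4 gives a verification procedure, and Section 5 uses it to prove their upper bounds. Theorem 3 is proved in Appendix B.

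## 2 Technical Preliminaries

**Basic definitions.** We put $d=\ell+1$ and call the elements *vertices*. A $k$-partition has exactly $k$ nonempty clusters. A *lie* is an incorrect answer. A pair is *broken* if its ends lie in different clusters of the hidden partition. For positive integers $n_1,\dots,n_k$ with sum $n$,
$$R(n,k)=\sum_{a<b}(n_a+n_b-1)=\sum_{t=1}^n\min\{t-1,k-1\}=R(n,k-1)+n-k+1. \tag{3}$$

**Identification and bisection.** Repeating a query until $d$ answers agree reveals its true answer. To *identify* a vertex, we compare it in this way with one previously identified vertex from each cluster met so far. This uses at most $dk$ truthful answers, and all identifications together receive at most $\ell$ lies. If the ends of a path lie in different clusters, then *bisection* finds a broken edge of the path with $O(\log n)$ identifications.

**Verification graphs.** We need minimum-size $d$-edge-connected multigraphs from which many edges can be withheld at little loss. The construction is in Appendix A.

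**Lemma 4.** *For $d\ge3$ and $m\ge2$ there is a loopless multigraph $X_m$ on $\{0,\dots,m-1\}$ that contains the path $0,1,\dots,m-1$, and a matching $F_m$ among its other edges, such that:*

1. *$X_m$ is $d$-edge-connected and has $\lceil dm/2\rceil$ edges, each joining vertices at cyclic distance at most $7$;*
2. *$|F_m|\ge m/8-2$;*
3. *every cut of $X_m-F_m$ has at least $d$ edges, except that a cut isolating one end of an edge of $F_m$ may have $d-1$;*
4. *if $dm$ is odd and $m\ge16$, some edge of $F_m$ has an end of degree at least $d$ in $X_m-F_m$.*

## 3 The Rényi-Ulam Game with a Restricted Responder

We use the game of [DMT23]. The *admissible* partitions are the $k$-partitions when $k$ is known, and all partitions otherwise. The *cost* of a partition is the number of answers so far that disagree with it. A partition is *alive* if its cost is at most $\ell$. A correct algorithm cannot stop while two admissible partitions are alive. In this section $n>k$ and there are at least two admissible partitions.

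Fix a nonempty family $\mathcal F$ of $k$-partitions. Call a partition *proper* if it separates every pair answered $-1$ so far. The *$\mathcal F$-responder* answers $-1$ if some proper member of $\mathcal F$ separates the queried pair, and $+1$ otherwise.

**Lemma 5.** *Play a correct algorithm against the $\mathcal F$-responder. Let $T$ be the first time at which only one admissible partition $\mathcal C$ is alive. Then $\mathcal C$ has cost $0$ and is the only proper member of $\mathcal F$. Moreover, the algorithm makes at least $T+\ell$ queries against some $\ell$-faulty oracle for $\mathcal C$.*

*Proof.* A proper member of $\mathcal F$ always exists. Every such member also agrees with all positive answers, so it has cost $0$. This proves the first assertion.

At time $T-1$ some admissible $\mathcal A\ne\mathcal C$ is alive. From that time, answer the next $\ell$ queries according to $\mathcal A$. Both partitions stay alive, so one more query is needed. ∎

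Write $\mathcal C=\{C_1,\dots,C_k\}$ and $n_a=|C_a|$. At time $T$, let $y_a$ count the positive answers inside $C_a$. Let $G_{ab}$ be the bipartite multigraph of negative answers between $C_a$ and $C_b$, and let $x_{ab}$ be its number of edges. Then
$$T=\sum_a y_a+\sum_{a<b}x_{ab}.$$
Suppose $G_{ab}$ is disconnected and $K$ is one of its components. *Swapping* $K$ replaces $C_a,C_b$ by $C_a\triangle K,\ C_b\triangle K$. This is a different pair of sets, and neither contains a negative pair. By Lemma 5, the result is not in $\mathcal F$.

**Lemma 6.** *The graph $G_{ab}$ is connected, and hence $x_{ab}\ge n_a+n_b-1$, in each of the following cases.*

1. *$\mathcal F$ consists of all $k$-partitions.*
2. *$\mathcal F$ consists of the $k$-partitions that have a cluster of size at most $2$, and some cluster other than $C_a,C_b$ has size at most $2$.*

*Proof.* Otherwise swap a component. The result can leave $\mathcal F$ only if one of the new sets is empty. In that case we have a proper partition into $k-1$ sets. Since $n\ge k+1$, we can obtain two different $k$-partitions from it by splitting off a singleton. Both are proper members of $\mathcal F$, a contradiction. ∎

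### 3.1 Lower bound on $\mathcal U(n,\ell,k)$

**Lemma 7.** *If $\ell\ge1$ and $n\ge2k$, then $\mathcal U(n,\ell,k)$ is at least the right side of (2).*

*Proof.* Merging two clusters of $\mathcal C$ must cost at least $d$, so $x_{ab}\ge d$. Splitting one vertex off a cluster must also cost at least $d$, so $y_a\ge dn_a/2$ whenever $n_a\ge2$. We choose $\mathcal F$ according to which term attains the minimum in (2).

*Case $d\le2k-2$.* Let $\mathcal F$ consist of all $k$-partitions, and let $s$ be the number of singletons of $\mathcal C$. Lemma 6 and (3) give
$$T\ge R(n,k)+\binom s2(d-1)+\frac{d(n-s)}2\ge R(n,k)+\frac{d(n-1)}2 .$$
The last step is clear for $s\le1$, and follows from $s(d-1)\ge d$ for $s\ge2$.

*Case $d\ge2k-1$.* Let $\mathcal F$ consist of the $k$-partitions without singletons. Suppose $G_{ab}$ is disconnected. Swapping any component must create a set of size at most $1$. Hence each component is either an isolated vertex in a cluster of size $2$, or one whole cluster together with one vertex of the other.

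If $n_a\ge3$, no vertex of $C_a$ is isolated. The only disconnected possibility is then a component $C_a\cup\{w\}$ and one isolated vertex of $C_b$, with $n_b=2$. So $x_{ab}\ge n_a+n_b-1$ if both clusters have size at least $3$, and $x_{ab}\ge n_a+n_b-2$ if exactly one does. If both have size $2$, we use $x_{ab}\ge d$. With $s$ clusters of size $2$, this gives
$$T\ge R(n,k)-s(k-s)+\binom s2(d-3)+\frac{dn}2\ge R(n,k)-(k-1)+\frac{dn}2 .$$
The last step is clear for $s\le1$. For $s\ge2$ we have $\binom s2(d-3)\ge s(s-1)(k-2)\ge s(k-s)$.

In both cases $T$ is an integer, and Lemma 5 adds $\ell$. ∎

### 3.2 Lower bound on $\mathcal V(n,\ell,k)$

**Lemma 8.** *If $\ell\ge1$, $k\ge2$ and $n\ge(\ell+4)k$, then $\mathcal V(n,\ell,k)\ge R(n,k-1)+dn/2+\ell$.*

*Proof.* Let $\mathcal F$ consist of the $k$-partitions with a cluster of size at most $2$. By Lemma 5, it suffices to show that $T\ge R(n,k-1)+dn/2$.

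Let $C_k$ be a smallest cluster. By Lemma 6, there are at least $R(n-n_k,k-1)$ negative answers among the other clusters. If $n_a\ge2$, moving a vertex from $C_a$ to $C_b$ must cost at least $d$. Summing over the vertices of $C_a$ gives
$$2y_a+x_{ab}\ge dn_a. \tag{4}$$

*Case $n_k=1$.* Let $n_a\ge2$. Moving any vertex of $C_a$ into $C_k$ gives another member of $\mathcal F$, which cannot be proper. Thus $x_{ak}\ge n_a$, and (4) gives $y_a+x_{ak}\ge(d+1)n_a/2$. At least $n-k+1$ vertices lie in such clusters. Since $n\ge(d+3)k$,
$$T\ge R(n,k-1)-(k-2)+\frac{(d+1)(n-k+1)}2\ge R(n,k-1)+\frac{dn}2 .$$

*Case $n_k=2$.* Put $x=\sum_{a<k}x_{ak}$. We claim that $x\ge4(k-1)$.

If another cluster $C_b$ has size $2$, then $G_{ak}$ is connected for all $a\notin\{b,k\}$. Hence $x\ge n-4\ge4(k-1)$.

Otherwise $n_a\ge3$ for all $a<k$, and we show that $x_{ak}\ge4$. This is clear if $G_{ak}$ is connected. If it is not, every component has more vertices in $C_a$ than in $C_k$, since otherwise swapping it would give a member of $\mathcal F$. A component with $j$ vertices in $C_k$ therefore has at least $2j$ edges. Summing over components proves the claim.

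Now apply (4) to each ordered pair $(a,k)$, and average it over the ordered pairs $(k,b)$. This gives
$$\sum_{a<k}y_a\ge\frac{d(n-2)-x}2,\qquad y_k\ge d-\frac{x}{2(k-1)} .$$
Therefore
$$T\ge R(n-2,k-1)+\frac{dn}2+\frac{x(k-2)}{2(k-1)}\ge R(n-2,k-1)+2(k-2)+\frac{dn}2=R(n,k-1)+\frac{dn}2 .\qquad∎$$

## 4 Verifying and Repairing a Draft Partition

From now on $\ell\ge2$. Our algorithms have three phases. Phase 1 trusts every answer and produces a guess. Phase 2 asks most of the queries needed to certify the guess. Phase 3 asks the remaining ones, and is skipped if Phase 2 exposes an error. This section treats Phases 2 and 3.

### 4.1 Drafts

Each query of Phases 1 and 2 has a *prediction*. In Phase 1 it is the answer received. A *surprise* is an answer that differs from its prediction. Phase 1 outputs a *draft*, which consists of:

- a partition $\mathcal H$ into $h\le k+\ell$ linearly ordered *parts*, whose consecutive pairs are called *links*;
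- for every two parts a *separator*, which is a Phase 1 query between them answered $-1$;
- a list of *repeats*, which are copies of Phase 1 queries to be asked in Phase 2, each with the prediction of its original;
- for each link a *witness*, which is a set of Phase 1 queries and repeats.

Different copies of a query count as different queries. We require four properties.

- **(D1)** The witness of a broken link contains a query whose prediction is false.
- **(D2)** Links of the same part have disjoint witnesses. A Phase 1 query and its repeats together meet at most $2k$ witnesses.
- **(D3)** Given a broken link whose witness was answered as predicted, we can locate a lie with $O(k^2+\log n)$ identifications.
- **(D4)** If no repeat is a surprise and no link is broken, then $\mathcal C=\mathcal H$.

On each part of size $m\ge2$, place $X_m$ so that its path consists of the links. Every other edge of $X_m$ is a new query. It has prediction $+1$ and serves as its own witness.

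Let $H^*$ be a largest part, and take its matching from Lemma 4. Discard each matching edge that shares a vertex with a separator, or with a link whose witness contains a separator. By (D2), at most $h-1+2\binom h2\le h^2$ edges are discarded. The remaining edges form the set $F^*$ of *postponed* edges.

Let $Y_H$ be the multigraph on a part $H$ with the postponed edges removed. It is $d$-edge-connected if $H\neq H^*$. In $Y_{H^*}$, a cut with fewer than $d$ edges has exactly $\ell$ edges and isolates an end of a postponed edge.

**Phase 2** asks all repeats, and all edges of the graphs $Y_H$ other than links. By (D1):

> $(\ast)$ If an edge of $Y_H$ is broken and its witness contains no surprise, then its witness contains a lie. Different edges of $Y_H$ give different lies.

Let $q_1$ be the number of Phase 1 queries and $q_2$ the number of repeats. The *planned* number of queries, including the postponed ones, is
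$$N=q_1+q_2-(n-h)+\sum_{H:\,|H|\ge2}\left\lceil\frac{d|H|}2\right\rceil\le q_1+q_2+\frac{dn}2-n+\frac{3h}2 . \tag{5}$$

Put $\Delta=(k\ell)^3+(k\ell)^2\log n$. We have $|F^*|\ge n/(8h)-h^2-2$ and $h\le2k\ell$. Thus, for any prescribed absolute constant $A$, a large enough $c$ ensures that
$$|F^*|\ge A\Delta\qquad\text{whenever }n\ge c(k\ell)^4. \tag{6}$$

### 4.2 Recovering from a surprise

**Lemma 9.** *If Phase 2 contains a surprise, then $O(\Delta)$ further queries determine $\mathcal C$.*

*Proof.* We first locate one lie. If a repeat is a surprise, identifying its ends shows whether the repeat or its original is a lie. Otherwise some edge $uv$ that is not a link is a surprise, and we identify $u$ and $v$. If $uv$ is not broken, its answer is a lie. If it is broken, bisection along the links finds a broken link, and (D3) applies.

Next, *mark* every edge of every $Y_H$ whose witness contains a surprise or the located lie. By $(\ast)$, each $Y_H$ has at most $\ell-1$ unmarked broken edges. Identify one vertex of each part, and the ends of all marked edges. While some path of unmarked edges joins identified vertices in different clusters, find a broken edge on it by bisection, mark that edge, and identify its ends.

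When this stops, let $K$ be a component of the unmarked edges of some $Y_H$. It contains an identified vertex, because either $K=H$ or a marked edge meets $K$. All its identified vertices lie in one cluster.

Let $S$ be the set of vertices of $K$ outside that cluster. No vertex of $S$ is identified, so no marked edge meets $S$. Hence every edge of $Y_H$ leaving $S$ is unmarked, ends in $K\setminus S$, and is broken. If $S$ were nonempty, there would be at least $\ell$ such edges. So $S$ is empty, and we know the cluster of every vertex.

It remains to count identifications. By (D2), at most $2k\ell$ edges have a lie in their witness. By $(\ast)$, this also bounds the number of bisections in the loop. Any other marked edge has a truthful surprise in its witness, and there are two possibilities.

- *The edge is a link.* Then the surprise is a repeat of a Phase 1 lie. At most $2k\ell$ links have a witness containing a Phase 1 lie or a repeat of one. By (D1), these include all broken links.
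- *The edge is not a link.* Then it is itself broken, so its part contains a broken link. By Lemma 4(1), its ends lie within $7$ positions of a broken link or of an end of that part.

So the marked edges have $O(k\ell)$ distinct ends. In total we make $O(k^2+k\ell\log n)$ identifications, which cost $O(\Delta)$ queries. ∎

### 4.3 The last phase

**Lemma 10.** *Suppose Phase 2 contains no surprise and $\mathcal C\ne\mathcal H$. Then there is an end $w$ of a postponed edge with the following properties.*

1. *$\mathcal C$ is obtained from $\mathcal H$ by making $w$ a singleton or by moving $w$ to another part.*
2. *Exactly $\ell$ edges of $Y_{H^*}$ meet $w$, and their witnesses contain all $\ell$ permitted lies.*

*Proof.* By (D4), some part meets more than one cluster. Each cluster meeting this part defines a cut in which all edges are broken. By $(\ast)$, each $Y_H$ has at most $\ell$ broken edges. So the only such part is $H^*$, and each of these cuts consists of the same $\ell$ edges. By Lemma 4(3), the clusters divide $H^*$ into $\{w\}$ and $H^*\setminus\{w\}$, where $w$ is an end of a postponed edge. Now $(\ast)$ gives (2).

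By the choice of $F^*$, no separator meets $w$ or lies in the witness of an edge at $w$. So all separators are truthful. They show that $H^*\setminus\{w\}$ and the other parts lie in pairwise different clusters. This gives (1). ∎

**Phase 3** is run when Phase 2 contains no surprise. It asks the postponed edges one at a time, in an order we are free to choose.

1. If all answers are $+1$, output $\mathcal H$.
2. At the first answer $-1$, say on $uv$, repeat $uv$ until it receives a $+1$ or has received $d$ answers $-1$.
3. If it receives a $+1$, output $\mathcal H$.
4. Otherwise $uv$ is broken, so $w\in\{u,v\}$ and no lies remain. Compare $u$ with a third vertex of $H^*$ to find $w$. Then place $w$ by comparing it with the other parts.

If $\mathcal C\ne\mathcal H$, then by Lemma 10 all answers in Phase 3 are truthful and one postponed edge is broken. So Step 4 is reached exactly when $\mathcal C\neq\mathcal H$, and the output is always correct. Step 2 adds at most $\ell$ queries to the plan. Together with Lemma 9, this proves the following.

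**Proposition 11.** *Given a draft, the procedure above recovers $\mathcal C$. The total number of queries, including Phase 1, is at most:*

- **(a)** *$N-|F^*|+O(\Delta)$, if Phase 2 contains a surprise;*
- **(b)** *$N+\ell$, if it contains none and $\mathcal C=\mathcal H$;*
- **(c)** *$N-|F^*|+i+\ell+1+p$ otherwise, where $w$ lies on the $i$-th postponed edge and $p\le h-1$ queries are used to place it.*

## 5 Adaptive Algorithms

Both versions of Phase 1 maintain sequences of vertices called *runs*. Each new vertex is compared with the last vertices of certain runs, in a specified order. At the first answer $+1$ it is appended to that run. If no answer is $+1$, it starts a new run.

### 5.1 Known number of clusters

Here negative answers serve as witnesses. Two vertices that both differ from the same $k-1$ pairwise different vertices must share a cluster.

**Phase 1.** Let $P_1,\dots,P_s$ be the current runs in order of creation. Compare the new vertex with the $\min\{s,k-1\}$ most recent runs, oldest first. If it joins a run other than $P_s$, schedule one repeat of its positive query. At the end, part $a$ is the concatenation of $P_a,P_{a+k},P_{a+2k},\dots$, for $a\le h=\min\{s,k\}$.

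**Lemma 12.** *This yields a draft with $h\le k$ and $q_1+q_2\le R(n,k)$.*

*Proof.* A vertex causes a repeat only if it has skipped the comparison with $P_s$. So the $t$-th vertex accounts for at most $\min\{t-1,k-1\}$ queries and repeats, and (3) gives the count.

For $a<b\le h$, the separator is the query made by the first vertex of $P_b$ to $P_a$. Property (D4) holds because $h\le k=|\mathcal C|$.

The witness of a link inside a run is the positive query that created it. For these links, (D1) and (D3) are immediate.

Consider the link from the last vertex of $P_j$ to the first vertex of $P_{j+k}$. Define sets $S_j,\dots,S_{j+k}$ as follows.

- $S_j$ is the final segment of $P_j$ that begins at the vertex that was last when $P_{j+1}$ was created. The repeats inside $P_j$ form a spanning path of $S_j$.
- For $j<i<j+k$, let $S_i=P_i$. Its positive Phase 1 queries form a spanning path.
- $S_{j+k}$ consists of the first vertex of $P_{j+k}$.

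For all $j\le i<i'\le j+k$ with $(i,i')\ne(j,j+k)$, the first vertex of $P_{i'}$ received an answer $-1$ against a vertex of $S_i$. The witness consists of these negative queries and the spanning paths above. Call the ends of the link and of these negative queries *terminals*.

Suppose that the negative answers are truthful and that, for each $i$, the terminals in $S_i$ share a cluster. Then the terminals of $S_j,\dots,S_{j+k-1}$ occupy all $k$ clusters. The vertex in $S_{j+k}$ avoids the last $k-1$ of these, so the link is not broken. This proves (D1).

For (D3), identify the $O(k^2)$ terminals. If the link is broken, then either a negative answer is exposed as a lie, or two terminals in some $S_i$ lie in different clusters. In the second case, bisection along the path of $S_i$ finds a lie.

For (D2), consider the links of part $a$. Those inside runs use the original positive queries of part $a$. The link leaving $P_j$, where $j\equiv a\pmod k$, uses repeats inside $P_j$, positive queries of runs strictly between $P_j$ and $P_{j+k}$, and negative queries between runs with indices in $[j,j+k]$. These sets are pairwise disjoint. Hence a Phase 1 query lies in at most $k$ witnesses. Its repeat, if there is one, lies in at most one more. ∎

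*Proof of Theorem 2.* Lemma 8 is the lower bound. By (3), (5) and Lemma 12,
$$N\le R(n,k-1)+\frac{dn}2+\frac k2+1 .$$
In case (c) of Proposition 11, either $h=k-1$ and $w$ is a singleton, or $h=k$ and $w$ belongs with one of $k-1$ parts. So $p\le k-2$ queries suffice to place it. Using (6) in case (a), we see that every case costs at most $N+\ell+k-1\le B+3k/2$. ∎

### 5.2 Unknown number of clusters

To meet (2) exactly, the learner must control two small effects. A singleton part needs no positive answers, so we make it costly for the responder to enlarge the first run. A part of odd size may lose half a query to rounding, so we fill the other runs two vertices at a time.

**Phase 1.** Keep all runs in a list, and compare each new vertex with them from front to back. New runs enter at the back. The first run stays at the front. Any other run is moved to second place whenever its size becomes even.

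The parts are the runs, and the witness of a link is its positive query. The separator of two runs is the query made by the first vertex of the later run to the earlier run. If two runs have $x<d$ negative answers between them at the end, schedule $d-x$ repeats of their separator. In Phase 3, first ask those postponed edges that have an end that made fewer than $h$ queries when it was inserted.

Properties (D1)–(D3) are immediate. Property (D4) holds because two runs in one cluster would account for $d$ lies. The next lemma supplies the required bound on $h$.

**Lemma 13.** *We have $h\le k+\ell$ and $q_1\le nk+O(\Delta)$.*

*Proof.* Assign to each run the cluster of its last vertex. Consider the number of runs minus the number of distinct assigned clusters. An insertion without lies leaves this difference unchanged, and any other insertion raises it by at most $1$. So $h\le k+\ell$.

Removing the insertions that contain lies leaves at most $\ell+1$ stretches of consecutive insertions. Within a stretch, the cluster assigned to a run does not change. Call a run *leading* if no run ahead of it has the same cluster. Each vertex joins or starts a leading run. Only leading runs are moved, so a leading run remains leading throughout the stretch.

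Once a run has been moved during the stretch, every run ahead of it is either the first run or has also been moved during the stretch. All these runs are leading, so its position is at most $k$. Each run other than the first is moved after receiving at most two vertices. Thus all but $2h$ vertices of the stretch make at most $k$ queries. No vertex makes more than $h$, so $q_1\le nk+O(\ell h^2)=nk+O(\Delta)$. ∎

Let $U$ denote the right side of (2). Then
$$U-\ell=R(n,k)+\max\left\{\left\lceil\frac{d(n-1)}2\right\rceil,\ \left\lceil\frac{dn}2\right\rceil-(k-1)\right\}. \tag{7}$$

**Lemma 14.** *If $n\ge c(k\ell)^4$ and $h=k$, then $N\le U-\ell$.*

*Proof.* The first vertices of the runs make $\binom k2$ queries in total. Define the *saving* of any other vertex as $k$ minus its number of queries, and let $\delta$ be the total saving. Then $q_1=\binom k2+(n-k)k-\delta$, and (5) becomes
$$N=R(n,k)-\delta+q_2+\sum_{H:\,|H|\ge2}\left\lceil\frac{d|H|}2\right\rceil .$$
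For $k=1$ this equals $\lceil dn/2\rceil$, as required. Let $k\ge2$. If $\delta>dk^2$, then $q_2\le d\binom k2$ gives
$$N\le R(n,k)-dk^2+d\binom k2+\frac{dn+k}2\le R(n,k)+\frac{d(n-1)}2 .$$

Now suppose $\delta\le dk^2$. Call a vertex *full* if it made $k$ queries. A full vertex arrives when all $k$ runs exist, joins the run at the back, and receives $-1$ against every other run. At most $dk^2+k$ vertices are not full, so some $2dk$ consecutive vertices are full. During these insertions, the run at the back moves to second place after receiving at most two vertices. Hence every run other than the first receives at least $d$ full vertices. It follows that $q_2=0$, and that only the first run can be a singleton.

Let $o$ be the number of runs of odd size at least $3$. If the last vertex of such a run is full, the run stays at the back from then on. So this happens for at most one such run, and the last vertices of the others save at least $o-1$ in total.

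If the first run is a singleton, then
$$N\le R(n,k)-\delta+\frac{d(n-1)+o}2\le R(n,k)+\frac{d(n-1)+1}2 .$$
Otherwise its second vertex saves $k-1$, and this vertex is not the last vertex of a run of odd size. Thus $\delta\ge k-1+\max\{o-1,0\}$, and
$$N\le R(n,k)-\delta+\frac{dn+o}2\le R(n,k)-(k-1)+\frac{dn+1}2 .$$
Since $N$ is an integer, (7) completes the proof. ∎

*Proof of Theorem 1.* Lemma 7 is the lower bound. The algorithm never uses $k$, and by Proposition 11 it is correct on every partition. We have $q_2\le dh^2$ and $U\ge n(k-1)+dn/2-k^2$. So (5) gives
$$N\le U+(q_1-nk)+O(\Delta). \tag{8}$$
We go through the cases of Proposition 11.

In case (a), Lemma 13 and (8) bound the total by $U-|F^*|+O(\Delta)$. This is at most $U$ by (6).

In case (b) we have $h=k$, and Lemma 14 bounds the total by $U$.

In case (c), Lemma 10 gives $h\in\{k-1,k\}$. Let $g$ be the number of vertices that made fewer than $k$ queries, so that $q_1\le nk-g$. We claim that $i\le g$. If $h=k-1$, then $g=n$ and the claim is clear.

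If $h=k$, then $w$ belongs to the cluster of another run. By Lemma 10(2), all lies are positive answers. So $w$ was not compared with that run on insertion: it would have received $+1$ and joined it. Thus $w$ made fewer than $k$ queries. The postponed edges form a matching, and those with such an end are asked first. So $i\le g$.

By (8), the total in case (c) is at most $U-g-|F^*|+i+O(\Delta)$. This is at most $U$ by (6). ∎

## 6 Conclusion and Future Directions

For $\ell\ge2$ and $n\ge c(k\ell)^4$, the query complexity of $\ell$-BEPL is now known exactly when $k$ is unknown, and when $k=2$ is known. For known $k\ge3$ we have confined it to an interval of length $3k/2$. Its exact position in that interval remains open.

Some restrictions on the parameters are necessary. For $\ell=1$, counting answer sequences shows that $q=\mathcal V(n,1,2)$ satisfies $(2^{n-1}-1)(q+1)\le2^q$. Hence $q\ge n+\log_2n-O(1)$, and the upper bounds of Theorems 2 and 3 fail.

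Similarly, the responder that avoids singletons forces $\lceil dn/2\rceil+d\binom k2+\ell$ queries when $k$ is unknown. This exceeds (2) if $k\ge2$ and $2k\le n\le dk/2$. We have not optimized the exponent $4$, and it would be interesting to know whether (2) holds once $n$ is a large constant multiple of $k\ell$.

## Appendix A: Proof of Lemma 4

We work modulo $m$. The *cycle* is $0,1,\dots,m-1,0$; for $m=2$ it is a double edge. Any cut either crosses the cycle at least four times, or has as one side an arc $I$ with $|I|\le m/2$.

**Case 1: $m<16$.** Take $F_m=\varnothing$ and $\lfloor d/2\rfloor$ copies of the cycle. This suffices for even $d$.

For odd $d$, add the chords $\{i,i+\lfloor m/2\rfloor\}$ for $0\le i<\lceil m/2\rceil$. These chords cover all vertices. A cut that crosses the cycle four times has at least $2(d-1)\ge d$ edges. An arc $I$ meets a chord and contains none, so its cut has at least $(d-1)+1$ edges.

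**Case 2: $m\ge16$ and $dm$ is even.** Take $r=\lfloor(d-1)/2\rfloor\ge1$ copies of the cycle. Add the chords $\{i,i+5\}$, for all $i$ if $d$ is even and for all even $i$ if $d$ is odd. The result is $d$-regular. Let
$$F_m=\bigl\{\{8j,8j+5\}:0\le j<\lfloor m/8\rfloor\bigr\}.$$
This is a matching, and no two of its ends are adjacent on the cycle. Cuts that isolate one vertex satisfy the lemma. Cuts that cross the cycle four times have at least $4r\ge d$ edges outside $F_m$.

It remains to find $d-2r$ chords outside $F_m$ that leave an arc $I$ with $2\le|I|\le m/2$. Note that the complement of $I$ has at least $8$ vertices.

- *$d$ is even.* The forward chords from the last two vertices of $I$ leave $I$. So do the backward chords from the first two. At most one chord of each pair lies in $F_m$, so two remain.
- *$d$ is odd and $|I|\le5$.* No chord lies inside $I$. Some vertex of $I$ is not an end of $F_m$, and its chord leaves $I$.
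- *$d$ is odd and $|I|\ge6$.* The last four vertices of $I$ include two even vertices at distance $2$. Their chords leave $I$. At most one lies in $F_m$, since the even ends of $F_m$ are at least $8$ apart.

**Case 3: $m\ge16$ and $dm$ is odd.** Construct $X_{m+1}$ and $F_{m+1}$ as in Case 2. Merge vertex $m$ into vertex $0$ and delete the $r$ loops. This leaves $d(m+1)/2-r=(dm+1)/2$ edges, including the required path. Cyclic distances do not increase. The matching remains a matching, because $m$ is not one of its ends.

Every cut of the new graph is a cut of the old one, so (1)–(3) hold. The merged vertex is an end of the matching edge $\{0,5\}$. Its cut comes from an arc of two vertices, so it has at least $d$ edges outside the matching. This proves (4). ∎

## Appendix B: Proof of Theorem 3

The claimed value equals $\lfloor dn/2\rfloor+\ell+1$.

**Lower bound.** Fix a $2$-partition $\mathcal C$ without singletons, and answer the first $\lfloor dn/2\rfloor-1$ queries according to it. Moving a vertex to the other cluster gives a $2$-partition whose cost is the degree of that vertex in the query multigraph. The degrees sum to at most $dn-2$. It suffices to keep two partitions alive through $\ell+1$ more queries.

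If some vertex has degree at most $\ell-1$, answer once according to $\mathcal C$. Then answer $\ell$ times according to the partition in which that vertex is moved. Both partitions stay alive.

Otherwise two vertices have degree exactly $\ell$. They give two partitions $\mathcal A_1,\mathcal A_2$ of cost $\ell$. While these agree on the query, give their common answer. At the first query on which they differ, answer according to $\mathcal C$. This answer agrees with one of them, and we follow that one afterwards. After $\ell+1$ queries, either both $\mathcal A_1$ and $\mathcal A_2$ are alive, or $\mathcal C$ and one of them are.

**Upper bound.** Encode $\mathcal C$ by signs $\tau(v)\in\{\pm1\}$, so that the true answer on $uv$ is $\tau(u)\tau(v)$. Query a Hamiltonian path. Choose signs $\sigma$ such that the answer on each path edge $uv$ is $\sigma(u)\sigma(v)$.

Multiply every answer on a pair $uv$ by $\sigma(u)\sigma(v)$. This gives an $\ell$-faulty oracle for the partition defined by $\sigma\tau$. That partition has at most two clusters and determines $\mathcal C$.

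For the new oracle, all path answers are $+1$. They form a draft with one part, no separators and no repeats, in which each link is its own witness. Thus $N=\lceil dn/2\rceil$, $F^*=F_n$ and $p=0$. Proposition 11 and (6) give at most $N+\ell+1$ queries. This proves the claim when $dn$ is even.

When $dn$ is odd, ask the edge from Lemma 4(4) last. If $w$ lies on this edge, then Lemma 10(2) tells us which end it is, and we save the query that finds $w$. If $w$ lies on an earlier edge, then $i\le|F^*|-1$. So every case costs at most $N+\ell=\lfloor dn/2\rfloor+\ell+1$. ∎
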